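# A Short Proof of the Cut-Set Theorem for Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-commodity network design on an undirected graph with finitely many integral traffic scenarios. Álvarez-Miranda et al. showed that a non-negative integer capacity vector serves all scenarios exactly when it satisfies the cut-set inequalities. We prove this by induction on the number of nodes: lower the capacities until a cut is tight, saturate that cut, and treat its two sides separately. Each inequality needed for a side comes from one given inequality by one subtraction. The proof produces integral flows directly and uses no augmenting paths, residual networks, uncrossing or duality.

**Keywords:** robust network design, cut-set inequalities, Gale's theorem, tight cuts

## 1 Introduction

In robust network design, capacities are bought once and must then accommodate several traffic patterns. If a single commodity is routed, the flow variables can be eliminated from the model, because feasibility depends only on the capacities of the cuts. This is Theorem 1 of Álvarez-Miranda et al. [1], and it justifies their cut-set formulation. The formulation is developed further in [2].

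The setting is as follows. Let $G=(V,E)$ be a finite undirected graph with capacities $u\in\mathbb Z_{\ge0}^E$. For a *balance* vector $b\in\mathbb Z^V$, a *$b$-flow* assigns non-negative integers $f_{v,w}$ and $f_{w,v}$ to each edge $e=\{v,w\}$ such that

$$f_{v,w}+f_{w,v}\le u_e\quad(e=\{v,w\}\in E),\qquad \sum_{w:\{v,w\}\in E}(f_{v,w}-f_{w,v})=b_v\quad(v\in V).$$

Given *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$, we call $u$ *feasible* if it admits a $b^q$-flow for every $q$. The Robust Network Design (RND) problem is to find a cheapest feasible $u$.

For one scenario, the cut criterion is the undirected, integral case of Gale's theorem [5], which is usually deduced from the max-flow min-cut theorem. The proof in [1] runs the algorithm of Ford and Fulkerson [3] and examines the final residual network. The shortest self-contained proofs we know are those given for the equivalent circulation theorem of Hoffman. They either improve an extremal flow along a path (see Schrijver [10, Chapter 11]) or uncross two tight sets (see Frank [4]).

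Our argument has two predecessors. Splitting an instance at a tight set is the idea of the proof of Hall's theorem by Halmos and Vaughan [8], which Koperberg [9] adapted to node-weighted bipartite graphs. For capacitated networks, the closest work is that of Gvishiani and Gurvich [7] and Gurvich [6]. They build a fractional "balanced" flow by repeatedly fixing the flow on a most congested cut and deleting the edges of that cut.

In this note, we combine these two ideas with a preliminary lowering of the capacities, and obtain a short proof of the full integral theorem. Only the proof is offered as a contribution. We have not found it in this form in the literature, although an argument this elementary may have been noticed before.

## 2 Integer Points of the Cut-Set Model

This section contains the complete proof, followed by a comparison with the earlier ones. None of the cited results is used in the proof.

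### 2.1 Cut-Set Formulation of RND

For $X\subseteq V$, write $b(X)=\sum_{v\in X}b_v$. For disjoint $X,Y\subseteq V$, let $u(X,Y)$ be the total capacity of the edges between $X$ and $Y$. As in [1], $P_{\text{cut-set}}$ is the convex hull of the feasible vectors $u\in\mathbb Z^E_{\ge0}$. We begin with the standard easy direction.

**Lemma 1.** *Every $u\in P_{\text{cut-set}}$ satisfies the cut-set inequalities*

$$u(X,V\setminus X)\ \ge\ \max_{q=1,\dots,K}|b^q(X)|\qquad\text{for all }X\subseteq V.\tag{1}$$

*Proof.* Let $u$ be feasible and let $f$ be a $b^q$-flow. Adding the balance equations over $X$ expresses $b^q(X)$ as the sum of $f_{v,w}-f_{w,v}$ over the edges $\{v,w\}$ with $v\in X$ and $w\notin X$. Each term is at most the capacity of its edge in absolute value, so (1) holds. The inequalities are linear in $u$ and therefore extend to the convex hull. □

For integer vectors, the converse holds as well.

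**Theorem 1.** *A vector $u\in\mathbb Z_{\ge0}^E$ belongs to $P_{\text{cut-set}}$ if and only if it satisfies (1). In that case, every scenario has an integral flow within the capacities $u$.*

*Proof.* Necessity is Lemma 1. If (1) holds, then the choice $X=V$ gives $b^q(V)=0$ for all $q$. Lemma 2 below thus yields a $b^q$-flow for each $q$. Hence $u$ is feasible and lies in $P_{\text{cut-set}}$. □

It remains to route one scenario.

**Lemma 2.** *Let $G=(V,E)$ be a finite undirected graph, and let $u\in\mathbb Z^E_{\ge0}$ and $b\in\mathbb Z^V$ satisfy*

$$b(V)=0\qquad\text{and}\qquad b(X)\le u(X,V\setminus X)\quad\text{for all }X\subseteq V.\tag{2}$$

*Then $G$ has a $b$-flow.*

*Proof.* We use induction on $|V|$. For $|V|\le1$ the zero flow works, so let $|V|\ge2$. Call a set $S$ *tight* if $\emptyset\ne S\subsetneq V$ and $b(S)=u(S,V\setminus S)$.

*Lowering.* Suppose that no set is tight. Then the inequality of each set $\emptyset\neq X\subsetneq V$ has slack at least 1. Some capacity is positive, since one of $b(X)$ and $b(V\setminus X)$ is non-negative. Lowering this capacity by 1 preserves (2), and a flow for the lower capacities is also a flow for the original ones. This can be repeated only finitely often, so we may assume that there is a tight set $S$.

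*Splitting.* Put $T=V\setminus S$, and send $u_e$ units from $S$ to $T$ along every edge $e$ between them. The balances still to be met are

$$b'_v=b_v-u(\{v\},T)\quad(v\in S),\qquad b'_v=b_v+u(S,\{v\})\quad(v\in T).$$

As $S$ is tight and $b(V)=0$, we have $b'(S)=b'(T)=0$. For $X\subseteq S$,

$$b'(X)=b(X)-u(X,T)\ \le\ u(X,V\setminus X)-u(X,T)=u(X,S\setminus X).\tag{3}$$

Symmetrically, for $Y\subseteq T$,

$$b'(T\setminus Y)=-b'(Y)=b(V\setminus Y)-u(S,Y)\ \le\ u(V\setminus Y,Y)-u(S,Y)=u(T\setminus Y,Y).$$

Thus both induced subgraphs $G[S]$ and $G[T]$ satisfy (2) with balances $b'$. By induction, each has a flow meeting these balances. Together with the flow sent from $S$ to $T$, they form a $b$-flow in $G$. □

**Remark.** The same proof covers Gale's theorem for directed graphs. Read $u(X,Y)$ as the capacity of the arcs from $X$ to $Y$, saturate the arcs from $S$ to $T$, and put zero flow on those from $T$ to $S$. It also gives real flows for real data. In that case, lower a positive capacity until it reaches zero or a set becomes tight, which has to be done at most $|E|$ times.

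### 2.2 Comparison of the Inductive Proof with Earlier Proofs

*Proofs by paths.* The proof in [1] needs a version of the Ford–Fulkerson algorithm for undirected networks, a normalization of opposite flows, and a separate lemma on the flow leaving the reachable set. Starting from a flow with least total violation of the balances, as in [10], removes the algorithm. One must still define the residual network, show that a residual path from a surplus to a deficit improves the flow, show that the cut around the reachable set is saturated, and sum the violations over that set. Lemma 2 needs no auxiliary graph and no notion of path or reachability. It sets the flow on each edge once and never revises it.

*Proofs by uncrossing.* These also tighten bounds until equality occurs. They then take two tight sets that an edge crosses in opposite directions. A submodular identity, verified by distinguishing the types of edges, relates the two sets to their union and intersection. Lemma 2 needs only one tight set, and it checks only subsets of one side of it, so crossing sets never occur. The submodular identity is replaced by the fact used in (3): an edge leaving $X\subseteq S$ ends either in $S\setminus X$ or in $T$.

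*Balanced flows.* The construction in [6, 7] depends on the fact that the largest ratio of balance to cut capacity does not grow when a most congested cut is loaded and removed. Gurvich [6] derives this from the Gale–Hoffman theorem itself, and reports that [7] only sketched a rather long computation. Since cuts are loaded proportionally, the resulting flow is fractional in general. Lowering the capacities in unit steps avoids the ratios and preserves integrality. Treating the two sides as separate instances reduces the computation to (3) and its mirror image.

## 3 Conclusions

For integer capacities and balances, the cut-set theorem follows from one observation: after a tight cut is saturated, both sides inherit the cut condition. The argument is an existence proof. As written, it inspects exponentially many sets and lowers capacities one unit at a time, so a maximum-flow algorithm remains the better way to compute the flows.
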